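\documentclass[1p, times]{elsarticle}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Optimal Cyclic Policy for Two Queues with
Size-Independent Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two Poisson queues share a server that clears one of them in each
period. Liu and Wang showed that, under discounting, a best fixed
schedule eventually alternates one service of the slower queue with
$k$ services of the faster one. We derive this theorem from a single
inequality: a sum is at most the sum of its positive terms. The same
inequality gives the value of $k$ and the eventual form of every
optimal schedule.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{section:introduction}

A server that cannot see its queues has to follow a timetable. Liu and
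Wang \cite{liu} asked for the best timetable in a system where 1) two
queues receive Poisson arrivals; 2) one queue is served in each period;
and 3) a service removes everyone who was waiting in that queue when it
began. A large airport shuttle that visits one of two hotels on each
trip is a typical example. The goal is to minimize the expected
discounted waiting time.

Their main theorem \cite[Theorem 1]{liu} says that an optimal
state-independent policy becomes cyclic after finitely many periods,
and that its cycle is one service of the slow queue followed by
$k\ge 1$ services of the fast queue. Their proof starts from an optimal
policy, which is taken to exist and to serve both queues infinitely
often. A renewal argument makes it cyclic, and three separate exchange
arguments exclude consecutive services of the slow queue. A further
computation then locates $k$.

In this work, we replace all of these steps by one lower bound. We
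subtract a suitable constant from the cost of every period and cut the
schedule before each service of the slow queue. Every piece after the
first then has nonnegative cost, and in the cyclic schedule every such
piece has cost zero. Section \ref{section:model} sets up the model.
Section \ref{section:policies} proves the theorem for all arrival
rates, discount factors and initial states, and reads off the formula
for $k$. Section \ref{section:numerical} gives some examples. The
proofs use no outside results.

We begin with the earlier work closest to ours.

\section{Literature Review}

Under a fixed schedule, the expected length of a queue grows linearly
with the time since its last service. The problem is therefore a
discounted version of periodic maintenance scheduling. For the long-run
average cost, Anily, Glass and Hassin \cite{anily1} proved that the
maintenance problem has a cyclic optimal schedule and solved the case
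of two machines. Anily and Bramel \cite{anily2} found an optimal policy
for two objects with more general costs.

The same schedules arise in work on the age of information, again for
average costs. Gamgam, Akar and Ulukus \cite{gamgam} find the best
cyclic schedule for two sources with general service times. They first
balance the gaps between services, then write the cost as an average of
the costs of two elementary cycles, and finally optimize the cycle
length. Tripathi and Modiano \cite{tripathi} prove that the index
policy of Whittle \cite{whittle} is optimal for two sources with
reliable channels, using dynamic programming and structural properties
of optimal cycles. Our argument needs no preliminary reduction to
cyclic or balanced schedules, and it covers discounting, under which
the initial periods also matter.

The ingredients of our proof are classical. Subtracting the optimal
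cost rate, so that the best cycle has cost zero, is a standard device
of fractional programming (Dinkelbach \cite{dinkelbach}). Our bound in
effect replaces the fast queue by a fixed charge for serving the slow
one. This is the one-armed problem of \cite{whittle}, and the
undiscounted form of our condition on $k$ appears in
\cite[Theorem 1]{tripathi}. The cyclic structure and the formula for
$k$ under discounting are due to \cite{liu}. What we add is the direct
proof, together with the description of ties.

\section{Model and Analysis}
\label{section:model}

We use the model of \cite{liu}. The queues $Q_1$ and $Q_2$ have Poisson
arrival rates $0<\lambda_1\le\lambda_2$, and the discount factor is
$\gamma\in(0,1)$. One queue is served in each unit period
$t=0,1,2,\dots$. The customers present in that queue at the start of
the period leave, and later arrivals wait for its next service. A
\emph{state-independent policy} is an infinite sequence of the symbols
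$Q_1,Q_2$, fixed in advance. Exponents denote repetition, so that
$Q_1Q_2^2$ means $Q_1Q_2Q_2$.

Fix such a policy, and let $x_t$ and $y_t$ be the expected lengths of
$Q_1$ and $Q_2$ at the start of period $t$. The initial values
$x_0,y_0\ge0$ are arbitrary. Let $c_t$ be the expected number of
customers who wait through the whole of period $t$. Since the decisions
do not depend on the arrivals,
\begin{equation}\label{dynamics}
\begin{array}{lll}
c_t=y_t, & (x_{t+1},y_{t+1})=(\lambda_1,\ y_t+\lambda_2) &
\text{if $Q_1$ is served,}\\[2pt]
c_t=x_t, & (x_{t+1},y_{t+1})=(x_t+\lambda_1,\ \lambda_2) &
\text{if $Q_2$ is served.}
\end{array}
\end{equation}
The customers who arrive during a period add
$\lambda=(\lambda_1+\lambda_2)/2$ to its expected waiting time. The
cost of the policy is thus $\sum_{t\ge0}\gamma^t(\lambda+c_t)$. As
$c_t$ grows at most linearly in $t$, all series below converge
absolutely and may be regrouped.

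\section{State-Independent Policies}
\label{section:policies}

We first choose the constant to be subtracted. With $z^+=\max\{z,0\}$,
let
\begin{equation*}
F(u)=\sum_{i=0}^{\infty}\gamma^i(u-i\lambda_1)^+,\qquad u\ge0.
\end{equation*}
This function is continuous and strictly increasing, and
$F(\lambda_1)=\lambda_1\le\lambda_2\le F(\lambda_2)$. We can therefore
define $g\in[\lambda_1,\lambda_2]$ and an integer $k\ge1$ by
\begin{equation}\label{g}
F(g)=\lambda_2,\qquad k=\lfloor g/\lambda_1\rfloor .
\end{equation}

\subsection{Structure of the optimal state-independent policy}

The first assertion of the following theorem is
\cite[Theorem 1]{liu}, with the initial periods made explicit. The
second describes all optimal policies.

\begin{theorem}\label{thm:main}
For every initial state, there is a finite $n\ge0$ such that
$Q_2^n(Q_1Q_2^k)^\infty$ is optimal among all state-independent
policies. Moreover, every optimal state-independent policy eventually
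repeats the cycle $Q_1Q_2^k$, except that when $g=k\lambda_1$ and
$k\ge2$, each cycle may be either $Q_1Q_2^k$ or $Q_1Q_2^{k-1}$.
\end{theorem}

The cost of a policy is $(\lambda+g)/(1-\gamma)+E$, where
\begin{equation*}
E=\sum_{t=0}^\infty\gamma^t(c_t-g),
\end{equation*}
so it suffices to minimize $E$. Cut the policy just before each service
of $Q_1$. This leaves an \emph{opening run} $Q_2^n$ followed by
\emph{blocks} of the form $Q_1Q_2^j$. We allow $0\le n\le\infty$ and
$0\le j\le\infty$, so every policy is covered. Put
\begin{equation*}
H(0)=y_0-\lambda_2,\qquad
H(n)=\sum_{0\le t<n}\gamma^t(x_0+t\lambda_1-g)\quad(1\le n\le\infty).
\end{equation*}
The theorem rests on two claims.

\begin{claim}\label{claim:block}
A block $Q_1Q_2^j$ that starts in period $t$ contributes at least
$\gamma^t(y_t-\lambda_2)$ to $E$. Equality holds exactly when $j=k$, or
when $j=k-1$ and $g=k\lambda_1$.
\end{claim}

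\begin{claim}\label{claim:policy}
Every policy with opening run $Q_2^n$ has $E\ge H(n)$. For finite $n$,
the policy $Q_2^n(Q_1Q_2^k)^\infty$ has $E=H(n)$.
\end{claim}

{\noindent\bf Proof of Claim \ref{claim:block}.} By (\ref{dynamics}),
the successive costs $c_t,c_{t+1},\dots$ within the block are
$y_t,\lambda_1,2\lambda_1,\dots$. Its contribution is therefore
\begin{equation*}
\gamma^t\Big(y_t-\sum_{i=0}^{j}\gamma^i(g-i\lambda_1)\Big)
\ \ge\ \gamma^t\big(y_t-F(g)\big)=\gamma^t(y_t-\lambda_2).
\end{equation*}
Equality means that the sum includes every $i$ with $i\lambda_1<g$ and
no $i$ with $i\lambda_1>g$. This is the stated condition on $j$.
\hfill$\Box$

\medskip
{\noindent\bf Proof of Claim \ref{claim:policy}.} If $n\ge1$, the
opening run contributes exactly $H(n)$. If $n=0$, the first block
contributes at least $H(0)$ by Claim \ref{claim:block}. Every remaining
block starts at some $t\ge1$, where $y_t\ge\lambda_2$, so its
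contribution is nonnegative. For $Q_2^n(Q_1Q_2^k)^\infty$ all these
bounds are equalities: each block has $j=k$, and because $k\ge1$, each
block starting at $t\ge1$ follows a service of $Q_2$ and has
$y_t=\lambda_2$. \hfill$\Box$

\medskip
{\noindent\bf Proof of Theorem \ref{thm:main}.} The terms
$\gamma^t(x_0+t\lambda_1-g)$ are positive for all large $t$. Hence $H$
attains its minimum over $\{0,1,\dots,\infty\}$, and does so only at
finite $n$. Claim \ref{claim:policy} now gives the first assertion.

Any optimal policy must have $E=H(n)=\min H$. So its opening run is
finite, and all the bounds in the proof of Claim \ref{claim:policy} are
equalities. In particular, every block has one of the finite values of
$j$ listed in Claim \ref{claim:block}. Finally, a block starting at
$t\ge1$ cannot have $j=0$, since the next block would start with
$y_{t+1}\ge2\lambda_2$ and contribute a positive amount. This gives the
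second assertion. \hfill$\Box$

\medskip
{\noindent\bf Remark.} The exception cannot be removed. For
$\gamma=1/2$, $\lambda_1=2$ and $\lambda_2=5$ we have $g=4$ and $k=2$.
After an optimal opening run, every sequence of the blocks $Q_1Q_2$ and
$Q_1Q_2Q_2$ attains the bound, including sequences that never become
periodic. In such cases the phrase ``the optimal policy'' has to be
read as ``an optimal policy''. \hfill$\Box$

\subsection{Finding the optimal $k$}

The proof of the main theorem is complete. We now check that it also
yields the results of \cite[Theorems 2 and 3]{liu} on the choice of
$k$. Let $r=\lambda_2/\lambda_1$. For $j\ge1$, let $C(j)$ be the cost
of $(Q_1Q_2^j)^\infty$ from the initial state $(M,\lambda_2)$, where
$M>\lambda_2$. Summing over the cycles gives
\begin{equation}\label{cost}
C(j)=\frac{\lambda+g_j}{1-\gamma},\qquad
g_j=\frac{\lambda_2+\lambda_1\sum_{i=1}^j i\gamma^i}
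{\sum_{i=0}^j\gamma^i}.
\end{equation}

\begin{theorem}\label{thm:k}
The number $k$ in (\ref{g}) is the unique positive integer with
\begin{equation}\label{condition}
\sum_{i=0}^{k}(k-i)\gamma^i\le r<\sum_{i=0}^{k+1}(k+1-i)\gamma^i .
\end{equation}
From the state $(M,\lambda_2)$, the policy $(Q_1Q_2^k)^\infty$ is
optimal among all state-independent policies, and $g_k=g$. The cost
$C(j)$ strictly decreases up to $j=k$ and strictly increases
afterwards, except that $C(k-1)=C(k)$ when $g=k\lambda_1$ and $k\ge2$.
\end{theorem}

{\noindent\bf Proof.} Multiplied by $\lambda_1$, condition
(\ref{condition}) reads $F(k\lambda_1)\le F(g)<F((k+1)\lambda_1)$. This
is equivalent to $k=\lfloor g/\lambda_1\rfloor$. From the state
$(M,\lambda_2)$ we have $H(0)=0$, and $H(n)>0$ for $n\ge1$ because
$M>g$. By Claim \ref{claim:policy}, the policy $(Q_1Q_2^k)^\infty$ is
optimal and has $E=0$. Thus $g_k=g\le g_j$ for all $j\ge1$.

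By (\ref{cost}), $g_{j+1}$ is an average of $g_j$ and $(j+1)\lambda_1$
with positive weights. For $1\le j<k$ we have
$(j+1)\lambda_1\le g\le g_j$. So $g_{j+1}<g_j$ unless $j+1=k$ and
$g=k\lambda_1$, in which case $g_k=g$ forces $g_{k-1}=g$. For $j\ge k$,
induction from $g_k<(k+1)\lambda_1$ gives
$g_j<g_{j+1}<(j+1)\lambda_1$. \hfill$\Box$

\medskip
{\noindent\bf Remark.} For a general initial state, the best opening
run is found by one comparison. Over $n\ge1$, the sum $H(n)$ is
smallest at $m=\max\{1,\lceil(g-x_0)/\lambda_1\rceil\}$. One takes
$n=0$ if $H(0)\le H(m)$, and $n=m$ otherwise. \hfill$\Box$

\section{Numerical examples}
\label{section:numerical}

Table \ref{table:result} illustrates the construction with
$\lambda_1=1$. We obtain $k$ from (\ref{condition}), and then $g=g_k$
and $C(k)$ from (\ref{cost}).

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\gamma$ & $r$ & $k$ & $g$ & $C(k)$\\ \hline
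0.6 & 3 & 2 & 2.204 & 10.51\\
0.6 & 5 & 3 & 3.202 & 15.51\\
0.6 & 9 & 4 & 4.982 & 24.95\\ \hline
0.8 & 3 & 2 & 2.082 & 20.41\\
0.8 & 5 & 2 & 2.902 & 29.51\\
0.8 & 9 & 4 & 4.240 & 46.20\\ \hline
\end{tabular}
\caption{The constant $g$ and the optimal cycle}
\label{table:result}
\end{table}

In these six cases, $k$ and $C(k)$ agree with the corresponding entries
of \cite[Table 1]{liu}. In none of them is $g$ an integer, so by
Theorem \ref{thm:main} every optimal state-independent policy ends in
the cycle $Q_1Q_2^k$. The number $g$ also has a practical meaning: in
the cyclic regime, the server turns to the slow queue exactly when its
expected length exceeds $g$.

\end{document}
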